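\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Support Recovery for Robust Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SMD} combine score matching with the geometric median of means to
learn graphical models from contaminated data. We give a short,
self-contained proof of their support recovery theorem and of the
concentration theorem behind it. Concentration follows from one
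exponential moment bound with no auxiliary parameters. Support recovery
follows because projecting onto the true support strictly lowers the
objective, so no primal-dual witness is needed. The printed support
recovery theorem requires two corrections to its constants, as we show by
counterexamples. We prove the corrected theorem under weaker conditions on
the sample size and the penalty.
\end{abstract}

\section{Introduction}

Score matching \citep{Hyv} fits an exponential family by minimizing a
convex quadratic whose coefficients are sample means. A single outlier can
move these means arbitrarily far. \citet{SMD}, henceforth SMD, therefore
replace them by geometric medians of means (GMoM) and add an $\ell_1$
penalty. Their main result, Theorem~4.3, says that under contamination the
estimator is, with high probability, unique, free of false edges and
uniformly close to the true parameter. It rests on their Theorem~3.1, a
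concentration bound for the GMoM.

The existing proof has three layers. The first is a theorem of
\citet{Minsker}, which counts inaccurate blocks and applies a binomial
tail bound; SMD tune its three parameters to the contamination level. The
second extends this bound to matrices with an inflated diagonal. The third
is a deterministic theorem quoted from \citet{Yu}, which goes back to the
primal-dual witness analysis of \citet{Wainwright} and \citet{Lin}.

Our contribution is a proof that uses none of these results. It has two
steps.
\begin{enumerate}
\item If the GMoM is far from the mean, then the normalized squared errors
of the $K$ blocks, truncated at one, sum to at least $K/2$. A corrupted
observation changes this sum by at most one. A single use of Markov's
inequality then gives concentration.
\item A parameter with a nonzero entry outside the true support is
strictly improved by projecting it onto that support, orthogonally for the
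estimated quadratic form. This one comparison gives existence, uniqueness
and the absence of false edges.
\end{enumerate}

We recover Theorem~3.1 of SMD exactly, including the explicit constants in
their appendix. Their Theorem~4.3 is false as printed: the error bound
lacks a factor~$2$, and the lower bound on the penalty omits the node
parameters. We prove it with these two corrections. We also show that the
printed error bound holds if the penalty is halved.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:conc} states
the concentration bound and Section~\ref{sec:graph} the support recovery
guarantee. All proofs are in the appendix. The whole argument is in
Appendices~\ref{app:conc} and~\ref{app:main}. Appendix~\ref{app:constants}
translates it to the constants of SMD, and Appendix~\ref{app:counter}
gives the counterexamples.

\medskip\noindent\textbf{Notation:}
The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual
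vector norms. In these norms, in variances and in geometric medians, a
matrix is read as the vector of its entries. We write
$\opn{M}=\max_i\sum_k|M_{ik}|$. This norm is submultiplicative, and
$\|Mx\|_\infty\le\opn{M}\,\|x\|_\infty$ and
$\|M^\top x\|_1\le\opn{M}\,\|x\|_1$. Index sets select subvectors and
submatrices; $M_{\cdot S}$ consists of the columns in $S$. The diagonal
part of $M$ is $\diag(M)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generalized score matching}

A pairwise interaction model on $\mathcal X\subseteq\R^m$ has densities
\[
p(x\mid\Theta,\eta)\propto
\exp\Bigl(-\sum_{i\le j}\Theta_{ij}t_{ij}(x_i,x_j)-\sum_i\eta_it_i(x_i)\Bigr).
\]
Extend $\Theta$ to a symmetric matrix, put
$\theta_{[j]}=(\Theta_{1j},\dots,\Theta_{mj},\eta_j)$, and stack these $m$
vectors into $\theta\in\R^r$, where $r=m(m+1)$. Then
$\partial_j\log p=\theta_{[j]}^\top\phi_j(x)$ for known functions
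$\phi_j$. Given weight functions $h_j\ge0$, the score matching loss of an
observation $x$ is $\frac12\theta^\top\Gamma(x)\theta-g(x)^\top\theta$.
Here $\Gamma(x)$ is block diagonal with blocks $h_j\phi_j\phi_j^\top$, and
$g(x)_{[j]}=-\partial_j(h_j\phi_j)$.

Let $\theta_0=(\Theta_0,\eta_0)$ be the true parameter, and let $\Gamma_0$
and $g_0$ be the expectations of $\Gamma(x)$ and $g(x)$. Like SMD, we work
under the standing assumption of score matching that integration by parts
leaves no boundary terms \citep[Sect.~2]{Yu}, so that
\begin{equation}\label{eq:stein}
\Gamma_0\theta_0=g_0 .
\end{equation}
Apart from \eqref{eq:stein}, we use only that every $\Gamma(x)$ is
symmetric, positive semidefinite and block diagonal.

\subsection{Geometric median of means}

A geometric median of $y_1,\dots,y_K\in\R^p$ is any minimizer $\hat\mu$ of
$y\mapsto\sum_j\|y-y_j\|_2$. Zero is a subgradient at $\hat\mu$, so there
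are vectors $u_j$ with
\begin{equation}\label{eq:balance}
\sum_{j=1}^K u_j=0,\qquad \|u_j\|_2\le1,\qquad
u_j=\frac{\hat\mu-y_j}{\|\hat\mu-y_j\|_2}\quad\text{if }y_j\ne\hat\mu .
\end{equation}
Hence $\hat\mu$ is either one of the $y_j$ or their average with weights
proportional to $1/\|\hat\mu-y_j\|_2$. In both cases it lies in their
convex hull.

To form the GMoM of $n$ observations, fix $K$ disjoint blocks of at least
$\lfloor n/K\rfloor$ observations each, and take a geometric median of the
block means.

\section{Concentration for contaminated data}\label{sec:conc}

\subsection{Contamination assumptions}

We start from $n$ i.i.d.\ observations. At most $n_c$ of them, where $n_c$
is a fixed integer, are then replaced by arbitrary points of the sample
space. Both the positions and the new values may depend on the entire
sample.

\subsection{A robustness guarantee for the GMoM}

\begin{theorem}\label{thm:conc}
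Suppose that the uncorrupted observations have mean $\mu\in\R^p$ and
covariance matrix $\Sigma$. Let $\hat\mu$ be the GMoM of the corrupted
sample with $K\le n/2$ blocks. Then
\[
\prob\Bigl(\|\hat\mu-\mu\|_2>4\sqrt{K\tr(\Sigma)/n}\Bigr)\le e^{\,n_c-K/3}.
\]
\end{theorem}

The closest earlier result is that of
\citet[Rem.~3.1 and Cor.~4.1]{Minsker}. The cosine estimate in our
Lemma~\ref{lem:median} is the one behind his Lemma~2.1(a). The difference
is that we sum it over all blocks as it stands, without first sorting the
blocks into accurate and inaccurate ones. This removes the accuracy
threshold, the two proportions attached to it and the binomial comparison.
The exponential moment step is the classical one of \citet{Hoeffding}.
Letting $K$ grow with the number of outliers is also standard; see
\citet{Laforgue}.

\subsection{Choice of the number of blocks $K$}

By Theorem~\ref{thm:conc}, any $K$ with $3(n_c+\log(1/\delta))\le K\le n/2$
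gives confidence $1-\delta$. SMD describe the contamination by a parameter
$\tau$ instead. For $0<\delta\le1$ and $0\le\tau<1/2$, write
\[
L=\log\frac1\delta,\qquad \Lambda=\log\frac{4}{(1-\tau)^2\delta}.
\]

\begin{corollary}[Theorem 3.1 of SMD]\label{cor:conc}
Let $(k(\tau),c(\tau))$ be either the constant pair $(29,22)$ or the pair
\eqref{eq:kc} chosen by SMD. If $n_c\le\tau(\lfloor17L\rfloor+1)$ and
$K=\lfloor k(\tau)L\rfloor+1\le n/2$, then
\begin{equation}\label{eq:translate}
K\ge3(n_c+L)\qquad\text{and}\qquad 4\sqrt K\le c(\tau)\sqrt\Lambda .
\end{equation}
In particular,
$\prob\bigl(\|\hat\mu-\mu\|_2>c(\tau)\sqrt{\Lambda\tr(\Sigma)/n}\bigr)\le\delta$.
\end{corollary}

The statement in SMD asks only for some functions with
$k(\tau)=\mathcal O((\frac12-\tau)^{-2})$ and
$c(\tau)=\mathcal O((\frac12-\tau)^{-2.5})$ as $\tau\to\frac12$. The
constant pair shows that neither function needs to grow.

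\section{Application to high-dimensional graphical modeling}\label{sec:graph}

\begin{definition}\label{def:est}
Let $\hat\Gamma$ and $\hat g$ be the GMoMs, with $K$ blocks, of the values
of $\Gamma$ and $g$ on the corrupted sample. For $\beta\ge0$ and
$\lambda>0$, the estimator $\hat\theta(K,\beta,\lambda)$ minimizes
\[
F(\theta)=\tfrac12\theta^\top A\theta-\hat g^\top\theta+\lambda\|\theta\|_1,
\qquad A=\hat\Gamma+\beta\diag(\hat\Gamma),
\]
over $\theta\in\R^r$.
\end{definition}

This is Definition~4.1 of SMD, read with two conventions. The linear term
has the minus sign of their unpenalized loss; the plus sign in that
definition is a misprint. The minimum runs over all $r$ coordinates of the
extended parameter. Over the natural parameter space, which may be open, a
minimizer need not exist for large $\lambda$.

\begin{definition}\label{def:const}
Let $S$ be the support of $\theta_0$ and $T$ its complement. Let $d$ be the
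largest number of nonzero entries in any $\theta_{0,[j]}$, and put
\[
c_\theta=\max_j\|\theta_{0,[j]}\|_2,\qquad
\sigma_\Gamma^2=\tr\Var(\Gamma(x)),\qquad
\sigma_g^2=\tr\Var(g(x)).
\]
The \emph{irrepresentability condition} holds with parameter
$\alpha\in(0,1]$ if $\Gamma_{0,SS}$ is invertible and
$\opn{\Gamma_{0,TS}\Gamma_{0,SS}^{-1}}\le1-\alpha$. In that case, put
$c_\Gamma=\opn{\Gamma_{0,SS}^{-1}}$.
\end{definition}

\begin{theorem}\label{thm:main}
Assume the irrepresentability condition with parameter $\alpha$, and let
$0<\sigma_\Gamma<\infty$ and $\sigma_g<\infty$. Let $0<\delta\le1$, let
$3(n_c+\log(1/\delta))\le K\le n/2$, and suppose that
\begin{gather}
0\le\beta\le
\frac{1}{1+\|\Gamma_0\|_2\big/\bigl(\sigma_\Gamma\sqrt{2K/n}\bigr)},
\label{eq:beta}\\
n\ge(48c_\Gamma/\alpha)^2\,dK\sigma_\Gamma^2.\label{eq:n}
\end{gather}
With probability at least $1-2\delta$, the following holds for all
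\begin{equation}\label{eq:lambda}
\lambda>\frac{12(2-\alpha)}{\alpha}\sqrt{\frac Kn}\,
\max(2c_\theta\sigma_\Gamma,\sigma_g).
\end{equation}
The estimator $\hat\theta(K,\beta,\lambda)$ exists and is unique, its
support is contained in $S$, and
\begin{equation}\label{eq:error}
\|\hat\theta(K,\beta,\lambda)-\theta_0\|_\infty
\le\frac{2c_\Gamma}{2-\alpha}\,\lambda .
\end{equation}
\end{theorem}

In the parametrization of SMD, this gives the following statement.

\begin{corollary}[Theorem 4.3 of SMD, corrected]\label{cor:main}
Assume the irrepresentability and moment conditions of
Theorem~\ref{thm:main}. Take $n_c$, $K$ and $c(\tau)$ as in
Corollary~\ref{cor:conc}, and $\beta$ as in \eqref{eq:beta}. Put
$c_{\theta_0}=\max_j\bigl(\sum_i|\Theta_{0,ij}|+|\eta_{0,j}|\bigr)$, and
suppose that
\[
n>\Bigl(\frac{24\,d\,c_\Gamma\,c(\tau)}{\alpha}\Bigr)^2\Lambda\sigma_\Gamma^2,
\qquad
\lambda>\frac{6c(\tau)(2-\alpha)}{\alpha}\sqrt{\frac\Lambda n}\,
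\max(2c_{\theta_0}\sigma_\Gamma,\sigma_g).
\]
With probability at least $1-2\delta$, both $\hat\theta(K,\beta,\lambda)$
and $\hat\theta(K,\beta,\lambda/2)$ exist, are unique and have support in
$S$, and
\[
\|\hat\theta(K,\beta,\lambda)-\theta_0\|_\infty\le\frac{2c_\Gamma}{2-\alpha}\lambda,
\qquad
\|\hat\theta(K,\beta,\lambda/2)-\theta_0\|_\infty\le\frac{c_\Gamma}{2-\alpha}\lambda .
\]
\end{corollary}

The printed theorem differs in two places. It claims the bound
$c_\Gamma\lambda/(2-\alpha)$ at penalty $\lambda$, and it defines
$c_{\theta_0}$ as $\opn{\Theta_0}$, without $\eta_0$.
Appendix~\ref{app:counter} shows that each of these makes the statement
false. We claim no priority for the corrected factor $2$, which we recall
from a later version of \citet{Dettling}. Theorem~\ref{thm:main} is
stronger than the corollary: its sample size condition involves $d$ rather
than $d^2$, and its penalty depends on Euclidean rather than $\ell_1$
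norms of the true parameter.

The projection in our proof has precedents for least squares.
\citet[Lemmas~6.1 and~6.2]{vdGB} insert the same projection residual into
the optimality conditions of the noiseless lasso, and
\citet[Lemma~6]{Tropp} confines the support by comparing objective values.
Our inequality \eqref{eq:null} is a variant of the null space property of
compressed sensing \citep{CDD}. These works place their hypothesis on the
matrix in the optimization problem itself. Here only $\Gamma_0$ is assumed
irrepresentable, and $F$ is not known in advance to be bounded below.
Inequality \eqref{eq:null} handles both issues, without perturbing a matrix
inverse or constructing a dual vector. Measuring the error in $A$ through
its columns in $S$, at the cost of a square root of the sparsity, is as in
\citet{Dettling}. The bound on the diagonal multiplier is the calculation
of SMD in condensed form.

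\section{Conclusion and future work}

The guarantees for robust score matching follow from a truncated sum and a
projection. The bounds still involve $\sigma_\Gamma^2$ and $\sigma_g^2$,
which add up the variances of all entries and thus typically grow
polynomially in $m$. Since Lemma~\ref{lem:proj} needs only rowwise control
of the errors, a rowwise concentration bound for the GMoM would improve
this dependence directly.

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}

\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

\begin{lemma}\label{lem:median}
If $\hat\mu$ is a geometric median of $y_1,\dots,y_K$ and
$\|\hat\mu-\mu\|_2\ge R>0$, then
\[
\sum_{j=1}^K\min\bigl(1,\|y_j-\mu\|_2^2/R^2\bigr)\ge K/2 .
\]
\end{lemma}

\begin{proof}
The sum is nonincreasing in $R$. After translating and scaling, we may
therefore assume $\mu=0$ and $R=\|\hat\mu\|_2=1$. Take $u_j$ from
\eqref{eq:balance}. If $\|y_j\|_2<1$, then $s=\|\hat\mu-y_j\|_2>0$.
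Expanding $\|y_j\|_2^2=\|\hat\mu-su_j\|_2^2$ and using the AM--GM
inequality gives
\[
\hat\mu^\top u_j=\frac{1-\|y_j\|_2^2+s^2}{2s}
\ge\sqrt{1-\|y_j\|_2^2}\ge1-\|y_j\|_2^2 .
\]
For the other indices, $\hat\mu^\top u_j\ge-1$. Thus
$\hat\mu^\top u_j\ge1-2\min(1,\|y_j\|_2^2)$ for every $j$. Now sum over $j$
and use $\sum_ju_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Put $R=4\sqrt{K\tr(\Sigma)/n}$. (If $\tr(\Sigma)=0$, argue with any $R>0$
and let $R\downarrow0$.) Let $z_j$ be the block means before corruption.
The variables $U_j=\min(1,\|z_j-\mu\|_2^2/R^2)$ are independent. Since
$n/K\ge2$, we have $\lfloor n/K\rfloor\ge2n/(3K)$. Together with
$e^u\le1+(e-1)u$ on $[0,1]$, this gives
\[
\E U_j\le\frac{\tr(\Sigma)}{\lfloor n/K\rfloor R^2}\le\frac3{32},
\qquad
\E e^{U_j}\le1+\frac{3(e-1)}{32}<\frac76<e^{1/6}.
\]
Corruption changes at most $n_c$ terms of the sum in
Lemma~\ref{lem:median}, each by at most one. Hence $\|\hat\mu-\mu\|_2>R$
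forces $\sum_jU_j\ge K/2-n_c$, whatever the corruption is. By Markov's
inequality for $\exp(\sum_jU_j)$, this has probability at most
$e^{n_c-K/2}e^{K/6}=e^{n_c-K/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The data enter through the three quantities
\[
D=A-\Gamma_0,\qquad \kappa=c_\Gamma\opn{D_{\cdot S}},\qquad
w=\hat g-A\theta_0 .
\]

\begin{lemma}\label{lem:proj}
Assume the irrepresentability condition with parameter $\alpha$. Let $A$
be symmetric and positive semidefinite, let $\lambda>0$, and suppose that
\begin{equation}\label{eq:cond}
(2-\alpha)\|w\|_\infty<(\alpha-2\kappa)\lambda .
\end{equation}
Then $F$ has a unique minimizer. It is supported in $S$ and satisfies
\eqref{eq:error}.
\end{lemma}

\begin{proof}
Let $v\ne0$ satisfy $(Av)_S=0$. Substituting $A=\Gamma_0+D$ gives
\[
v_S=-(\Gamma_{0,TS}\Gamma_{0,SS}^{-1})^\top v_T
-(D_{\cdot S}\Gamma_{0,SS}^{-1})^\top v,
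\]
so $\|v_S\|_1\le(1-\alpha)\|v_T\|_1+\kappa\|v\|_1$. Since
$\|v\|_1=\|v_S\|_1+\|v_T\|_1$, this is equivalent to
$(2-\alpha)(\|v_T\|_1-\|v_S\|_1)\ge(\alpha-2\kappa)\|v\|_1$. By
\eqref{eq:cond},
\begin{equation}\label{eq:null}
\lambda\bigl(\|v_T\|_1-\|v_S\|_1\bigr)>\|w\|_\infty\|v\|_1 .
\end{equation}
In particular $v_T\ne0$. So $A_{SS}$ has trivial kernel and is positive
definite. Among vectors supported in $S$, the function $F$ therefore has a
unique minimizer $\hat\theta$.

Now take any $\theta$ with $\theta_T\ne0$, and define $v$ by $v_T=\theta_T$
and $v_S=-A_{SS}^{-1}A_{ST}\theta_T$. Then $(Av)_S=0$. The projection
$\theta-v$ and the vector $\theta_0$ are supported in $S$, so both are
orthogonal to $Av$. Hence, by \eqref{eq:null},
\begin{align*}
F(\theta)-F(\theta-v)
&=\tfrac12v^\top Av-w^\top v
+\lambda\bigl(\|v_T\|_1+\|\theta_S\|_1-\|\theta_S-v_S\|_1\bigr)\\
&\ge-\|w\|_\infty\|v\|_1+\lambda\bigl(\|v_T\|_1-\|v_S\|_1\bigr)>0 .
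\end{align*}
Thus $F(\theta)>F(\theta-v)\ge F(\hat\theta)$, and $\hat\theta$ is the
unique minimizer on $\R^r$.

The penalty is $\lambda$-Lipschitz in each coordinate, so minimality gives
$\|A\hat\theta-\hat g\|_\infty\le\lambda$. The error
$u=\hat\theta-\theta_0$ is supported in $S$ and satisfies
$\Gamma_0u=(A\hat\theta-\hat g)+w-Du$. The rows in $S$ yield
$\|u\|_\infty\le c_\Gamma(\lambda+\|w\|_\infty)+\kappa\|u\|_\infty$.
Finally, \eqref{eq:cond} says that
$\lambda+\|w\|_\infty<2(1-\kappa)\lambda/(2-\alpha)$. So $\kappa<1$, and
\eqref{eq:error} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=4\sqrt{K/n}$. Two applications of Theorem~\ref{thm:conc} show
that, with probability at least $1-2\delta$,
\[
\|\hat\Gamma-\Gamma_0\|_2\le\rho\sigma_\Gamma
\qquad\text{and}\qquad
\|\hat g-g_0\|_2\le\rho\sigma_g .
\]
We work on this event. The matrix $\hat\Gamma$ is a convex combination of
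matrices $\Gamma(x)$, so $A$ is symmetric, positive semidefinite and block
diagonal. Condition \eqref{eq:beta} gives
$\beta\|\hat\Gamma\|_2\le\beta(\|\Gamma_0\|_2+\rho\sigma_\Gamma)\le\rho\sigma_\Gamma$,
and therefore $\|D\|_2\le2\rho\sigma_\Gamma$.

Each row of $D$ is supported in a single diagonal block, and
$w=(\hat g-g_0)-D\theta_0$ by \eqref{eq:stein}. The Cauchy--Schwarz
inequality in each row, followed by \eqref{eq:n} and \eqref{eq:lambda},
gives
\[
\kappa\le2c_\Gamma\sqrt d\,\rho\sigma_\Gamma\le\frac\alpha6,
\qquad
\|w\|_\infty\le\rho(\sigma_g+2c_\theta\sigma_\Gamma)
<\frac{2\alpha\lambda}{3(2-\alpha)} .
\]
These bounds imply \eqref{eq:cond}, so Lemma~\ref{lem:proj} applies.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:conc} and~\ref{cor:main}}
\label{app:constants}

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
By Theorem~\ref{thm:conc}, it suffices to check \eqref{eq:translate}.
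Abbreviate $k=k(\tau)$ and $c=c(\tau)$. If $k\ge1$, then
$kL<K\le k(L+1)\le k\Lambda$. So the second inequality in
\eqref{eq:translate} holds whenever $k\ge1$ and $c\ge4\sqrt k$.

\emph{The constant pair.} The integer $2n_c$ is less than
$\lfloor17L\rfloor+1$, so $2n_c\le17L$. Hence $3(n_c+L)\le28.5L<K$. Also
$22\ge4\sqrt{29}$. This already proves Theorem~3.1 of SMD as stated.

\emph{The pair of SMD.} Put $\gamma=\frac12-\tau$, $q=\gamma^2/2$,
$a=\gamma^2/(1-\tau)$ and
$\psi(x)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$. Their choice is
\begin{equation}\label{eq:kc}
k=\frac1{(1-\tau)\psi(a)},\qquad
c=\frac2\gamma\cdot\frac{3/4-\tau^2}{\sqrt{1/2-2\tau^2}}\cdot\sqrt k .
\end{equation}
We have $c\ge4\sqrt k$, because $\gamma\le\frac12$ and
$(\frac34-\tau^2)^2-(\frac12-2\tau^2)=(\frac14+\tau^2)^2$. Next,
$q\le\frac18$ and $q<a\le\frac14$, so $\psi''(x)=1/(x(1-x))\le8/(7q)$ on
$[q,a]$. Since $\psi(q)=\psi'(q)=0$ and $1-2\tau\le(1-\tau)^2$,
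\[
\psi(a)\le\frac{4(a-q)^2}{7q}
=\frac{(1-2\tau)^2(1+\tau)^2}{14(1-\tau)^2}
\le\frac{(1-2\tau)(1+\tau)^2}{14}\le\frac{1-3\tau^2}{14}.
\]
In particular $k\ge14$. Whether $n_c=0$ or $n_c\ge1$, we have
$n_c\le\tau(17L+n_c)$, that is, $(1-\tau)(n_c+L)\le(1+16\tau)L$. Using
$L<K/k$ and $\tau(1-3\tau^2)\le2/9$, we obtain
\[
\frac{n_c+L}{K}\le(1+16\tau)\psi(a)\le\frac{1+32/9}{14}<\frac13 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By \eqref{eq:translate}, the number $K$ is admissible in
Theorem~\ref{thm:main}, and $c(\tau)^2\Lambda\ge16K$. As $d^2\ge d$, the
assumption on $n$ implies \eqref{eq:n}. As $c_{\theta_0}\ge c_\theta$, both
$\lambda$ and $\lambda/2$ satisfy \eqref{eq:lambda}.
\end{proof}

\section{Necessity of the two corrections}\label{app:counter}

Take $m=1$, $\mathcal X=\R$, $h_1=1$ and densities proportional to
$\exp(-\theta_1x^2/2-\theta_2x)$. Let $\theta_0=(1,0)$, so the data are
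standard normal. Then
\[
\Gamma(x)=\begin{pmatrix}x^2&x\\x&1\end{pmatrix},\quad
g(x)=\begin{pmatrix}1\\0\end{pmatrix},\quad
\Gamma_0=I,\quad d=c_\Gamma=1,\quad\sigma_\Gamma=2,\quad\sigma_g=0 .
\]
The irrepresentability condition holds with $\alpha=1/2$. Let
$\tau=\beta=0$, so that nothing is corrupted. Fix $\delta<1/2$ so small
that $K\ge3$; note that $K$ does not depend on $n$. Almost surely
$\hat\Gamma_{11}>0$. For $0<\lambda<1$, a minimizer supported in $S=\{1\}$
must satisfy
\begin{equation}\label{eq:example}
\hat\theta_1=(1-\lambda)/\hat\Gamma_{11}
\qquad\text{and}\qquad
|\hat\Gamma_{12}|\,\hat\theta_1\le\lambda .
\end{equation}

\medskip\noindent\textbf{The factor 2:}
Label the parameters as $\Theta_{11}=\theta_1$ and $\eta_1=\theta_2$, so
both definitions of $c_{\theta_0}$ give $1$. For $\lambda=1/2$, the
hypotheses of the printed theorem hold for all large $n$. The entry
$\hat\Gamma_{11}$ lies between the smallest and the largest block mean of
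$x^2$, so it tends to $1$ in probability. The value of $\hat\theta_1$ in
\eqref{eq:example} thus has error tending to $1/2$, while the printed bound
is $c_\Gamma\lambda/(2-\alpha)=1/3$. The probability of the printed
conclusion tends to zero.

\medskip\noindent\textbf{The node parameters:}
Now take $t_1(x)=x^2/2$ and $t_{11}(x,x)=x$, so that $\eta_1=\theta_1$ and
$\Theta_{11}=\theta_2$. Then $\opn{\Theta_0}=\sigma_g=0$. For a fixed large
$n$, the printed hypotheses therefore allow every $\lambda>0$. By
\eqref{eq:example}, a minimizer supported in $S$ requires
$|\hat\Gamma_{12}|\le\hat\Gamma_{11}\lambda/(1-\lambda)$. As
$\lambda\downarrow0$, the probability of this event tends to
$\prob(\hat\Gamma_{12}=0)$.

That probability is zero. Indeed, each block has at least two normal
observations, so the $K$ block means of $(x^2,x)$ have a joint density on
$\R^{2K}$. They are almost surely not collinear, in which case the sum of
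distances is strictly convex and the geometric median is unique. Adding $s$
to the second coordinate of every block mean adds $s$ to
$\hat\Gamma_{12}$. So exactly one $s$ gives $\hat\Gamma_{12}=0$, and by
Fubini's theorem $\{\hat\Gamma_{12}=0\}$ is a null set. The printed claim
about the support thus fails for small $\lambda$.

\end{document}
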